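# Instance-Optimal Robustification for Smoothed Online Convex Optimization with Feedback Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to follow untrusted machine learning (ML) advice in smoothed online convex optimization while never paying more than $1+\lambda$ times the cost of a trusted expert. Known methods project each prediction greedily onto a safe set. We propose Debt-Aware Projection (DAP), which projects the prediction jointly with the square root of its unspent budget. For linear multi-step memory and arbitrary feedback delays, DAP competes with every robust algorithm on every instance. Its squared deviation from the advice is at most $\kappa\frac{1+\lambda}{\lambda-\lambda'}$ times that of any $(1+\lambda')$-competitive algorithm, for all $\lambda'<\lambda$ at once, where $\kappa$ is the condition number of the hitting costs. For $\kappa=1$ this is optimal up to a factor of four. A separation principle follows: for every input distribution, applying DAP to the best unconstrained policy is nearly optimal among robust policies. Both results extend to linear-quadratic control with competitive-ratio or $H_\infty$ constraints. Greedy projection has no such guarantee. For nonlinear memory, we determine the extra slack that is needed, up to a subpolynomial factor.

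## 1 Introduction

In *Smoothed Online Convex Optimization (SOCO)*, an agent pays a convex hitting cost for each action and a switching cost for changing course. Competitive algorithms exist even when the switching cost has a long memory and the hitting costs arrive late [2–4]. They guard against the worst input and make no use of historical data. An ML model can do much better on typical inputs, but it carries no guarantee.

Li, Yang, Wierman and Ren [1] formulate the resulting design problem: minimize the average cost subject to being $(1+\lambda)$-competitive against an expert on every instance. Their algorithm, RCL, sets aside a *reservation cost* for what it cannot yet see and projects each prediction onto the actions that remain affordable. They train the model through this projection, and they ask about other reservation costs and about optimality.

Worst-case consistency is a poor measure of optimality here. With squared switching costs, finite robustness rules out 1-consistency, and without smoothness the best consistency is attained by ignoring the advice [5]. The guarantee in [1] is finer, but it compares the output only with the advice and the expert. Another robust algorithm might do much better on the same input. We therefore ask:

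*Can one robustification rule follow the advice almost as closely as every robust algorithm, on every instance, including an algorithm designed for that instance?*

**Contributions.** We answer this question as follows.

- We define the *debt* of the advice, the least additive constant that would make it safe to follow. For linear memory, DAP removes this constant online at a squared deviation no larger than the debt. This yields instance optimality with a factor that is independent of the horizon, dimension, delay and memory (Theorem 4.1). A lower bound matches the dependence on the slack (Theorem 4.2).
- For quadratic costs, the expert can be replaced by the offline optimum or any other quadratic benchmark (Theorem 4.3).
- For nonlinear memory, we improve the cost bound of [1]. Instance optimality then requires a slack essentially linear in the overall condition number, and that much suffices (Theorem 4.4).
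- With DAP and a little slack, robustification-oblivious training is nearly optimal for every distribution. Without slack, aware training can use a loss that is convex in the predictions (Theorem 4.5).
- RCL can pay about $1/(2\lambda)$ times as much as DAP over an arbitrarily long horizon, even with exact reservation costs (Proposition 5.1).

## 2 Related Work

Competitive algorithms for strongly convex SOCO were developed for one-step memory in [2], for linear memory in [3], and for delay and nonlinear memory in [4]. Optimal competitive ratios in linear-quadratic control are computed in [16]. Mixed $H_2/H_\infty$ design [17] optimizes an average criterion under a worst-case constraint, for linear controllers and white noise. We allow arbitrary distributions and nonlinear competitors.

ML advice has been studied for metrical task systems [8], convex function chasing [9] and linear-quadratic control [10]. The closest work is RCL [1], together with its predecessor [6] and its control counterpart LAOC [7]. All three follow a prediction whenever it is currently affordable. Their bounds are sums of per-round discrepancies between advice and expert. Refinements of consistency include error profiles for one-way trading [11] and prediction-specific optimality for ski rental and search [12]. To our knowledge, no earlier result for SOCO compares a robustification rule with all robust algorithms on each instance.

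We borrow several ideas. Instance optimality is due to [13] and is applied to regret in [14]. Comparing with a slightly more constrained competitor is resource augmentation [15]. Defining the largest safe set by a game value is standard for safety filters [18] and in $H_\infty$ control [19], and our reservation cost is the exact version of the one in [1]. Storing a budget as the square of a state variable recalls energy tanks [20]. Lemma A.2 is in the spirit of the one-point extension arguments of Kirszbraun and Minty [21]. Our contribution is the joint projection toward the advice's own budget, together with the guarantees it gives.

## 3 Model and Preliminaries

At times $t=1,\dots,T$ the agent chooses $x_t\in\mathbb R^n$. The horizon and the initial actions $x_{1-p:0}$ are given. The total cost is
$$J(x)=\sum_{t=1}^T f_t(x_t)+d_t(x),\qquad d_t(x)=\tfrac12\|x_t-\delta(x_{t-p:t-1})\|^2 .$$

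**Assumption 1.** Each $f_t$ is nonnegative, $m$-strongly convex and $\beta$-smooth, for known $m,\beta>0$. We write $\kappa=\beta/m$.

**Assumption 2.** The known map $\delta$ is $L_i$-Lipschitz in $x_{t-i}$. Except in Theorem 4.4, it is linear: $\delta(x_{t-p:t-1})=\sum_{i=1}^pC_ix_{t-i}$, with arbitrary matrices $C_i$.

For a sequence $v$, put $(Dv)_t=v_t-\sum_iC_iv_{t-i}$, where $v_s=0$ for $s\le0$. We measure deviations in the norms
$$\|v\|_c^2=\tfrac12\sum_{t=1}^T\big(c\|v_t\|^2+\|(Dv)_t\|^2\big),\qquad c\in\{m,\beta\}.$$
These are the norms induced by the cost, since
$$\|v\|_m^2\le J(x+v)-J(x)-\langle\nabla J(x),v\rangle\le\|v\|_\beta^2\le\kappa\|v\|_m^2. \tag{1}$$

### 3.1 Feedback Delay

Before choosing $x_t$, the agent sees the expert's action $x_t^\pi$, the prediction $\tilde x_t$, and the functions $f_s$ for $s\in\mathcal A_t$. The sets $\mathcal A_t$ are nested and satisfy $\{1,\dots,t-q\}\subseteq\mathcal A_t\subseteq\{1,\dots,t\}$. They are otherwise arbitrary, as in [1].

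We put $\mathcal A_0=\emptyset$ and add a final step $T+1$ that has no action and reveals everything. Thus $x_{1:T+1}$ means $x_{1:T}$. The cost revealed by time $t$ is
$$J_t(x)=\sum_{s\in\mathcal A_t}f_s(x_s)+\sum_{s\le t}d_s(x).$$
Here and below, $s$ ranges over $\{1,\dots,T\}$.

An *instance* $I$ consists of the hitting costs, the sets $\mathcal A_t$ and the expert's actions. The expert is a black box, so its actions may be any sequence. Two instances *agree up to time $t$* if they reveal the same data at times $1,\dots,t$.

### 3.2 Performance Metrics

Fix $\lambda>0$ and write $\rho=1+\lambda$.

**Definition 1 (Robustness).** An online algorithm is *$\rho$-robust* if $J(x)\le\rho J(x^\pi)$ for all instances and all advice. We write $\mathcal S_\rho(I)$ for the set of trajectories that deterministic $\rho$-robust algorithms produce on $I$.

An algorithm in this definition may have $I$ and any advice built into it, provided that it stays robust on all other instances. In particular, $\mathcal S_\rho(I)$ contains the output of RCL for every ML model.

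**Definition 2 (Price of robustness).** Let the instance be random, possibly with side information, and let $\mathbb EJ(x^\pi)<\infty$. A *policy* is a square-integrable action sequence adapted to the agent's information. Let $h^\circ$ be the policy of least average cost, which exists and is unique by (1). The *excess cost* of a policy $h$ is $\mathcal E(h)=\mathbb EJ(h)-\mathbb EJ(h^\circ)$. The *price of robustness* $\Pi(\rho)$ is the infimum of $\mathcal E$ over all $\rho$-robust algorithms, which may know the distribution.

The design problem of [1] is to attain $\Pi(\rho)$. For a comparison level $\rho'=1+\lambda'<\rho$, we write
$$K=\frac{\rho}{\rho-\rho'}=\frac{1+\lambda}{\lambda-\lambda'}.$$

## 4 DAP: The Design and Analysis

### 4.1 Debt-Aware Online Algorithm

**Reservation cost.** For a deviation $e$ from the expert, define
$$N_t(e)=\frac\beta2\sum_{s\notin\mathcal A_t}\|e_s\|^2+\frac12\sum_{s>t}\|(De)_s\|^2,\qquad R_t(e_{1:t})=\frac\rho\lambda\min_{e_{t+1:T}}N_t(e).$$
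Thus $R_t$ covers the pending hitting costs and the cheapest way back to the expert. The latter is a linear-quadratic cost-to-go, which can be precomputed. Set
$$\begin{aligned}
V_t(x_{1:t})&=J_t(x)-\rho J_t(x^\pi)+R_t(x_{1:t}-x^\pi_{1:t}),\\
Q_t(v_{1:t})&=\frac m2\sum_{s\in\mathcal A_t}\|v_s\|^2+\frac12\sum_{s\le t}\|(Dv)_s\|^2+R_t(v_{1:t}).
\end{aligned}\tag{2}$$
The quantity $-V_t$ is the unspent budget. At the last step, $V_{T+1}(x)=J(x)-\rho J(x^\pi)$ and $Q_{T+1}=\|\cdot\|_m^2$. The algorithm uses only the following properties of (2).

**Definition 3 (Certificate).** A *certificate* is a sequence $(V_t,Q_t)_{t=0}^{T+1}$ with $V_0=Q_0=0$, whose $t$-th pair is known at time $t$. Each $V_t$ is a real function of $x_{1:t}$. Each $Q_t$ is a positive semidefinite quadratic form that is positive definite in the block $x_t$. For $t\ge1$ we require:

- **(C1)** For every $x_{1:t-1}$, some $x_t$ gives $V_t(x_{1:t})\le V_{t-1}(x_{1:t-1})$.
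- **(C2)** The function $(V_t-Q_t)-(V_{t-1}-Q_{t-1})$ is convex.

**Debt.** A good reservation cost is not enough. An agent that once falls behind the advice has a smaller budget. If it keeps copying affordable predictions, it may spend that budget before the predictions that would replenish it, and never catch up.

DAP therefore also tracks the budget of the advice. It gives the advice the smallest fictitious loan $B_t$ that keeps this budget nonnegative. It then tries to match both the action and the savings of the advice.

> **Algorithm 1: Online Optimization with DAP**
>
> Set $B_0=0$. For $t=1,\dots,T$:
>
> 1. Receive the new hitting costs, $x_t^\pi$ and $\tilde x_t$.
> 2. Set $B_t=\max\{B_{t-1},V_t(\tilde x_{1:t})\}$ and $\tilde r_t=\sqrt{B_t-V_t(\tilde x_{1:t})}$.
> 3. With $x_{1:t-1}$ fixed, solve the following problem and play $x_t$:
> $$\min_{x_t\in\mathbb R^n,\ r_t\in\mathbb R}\ Q_t(x_{1:t}-\tilde x_{1:t})+(r_t-\tilde r_t)^2\quad\text{s.t.}\quad V_t(x_{1:t})+r_t^2\le0. \tag{3}$$

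Problem (3) is convex, with $n+1$ variables and one constraint. We call
$$B(\tilde x)=\max_{0\le t\le T+1}V_t(\tilde x_{1:t})$$
the *debt* of the advice. For the certificate (2), it is the least $b\ge0$ such that some online algorithm guaranteeing $J(x)\le\rho J(x^\pi)+b$ outputs $\tilde x$ on $I$ (Lemma A.5).

### 4.2 Analysis

Our main result is the following.

**Theorem 4.1 (Instance optimality).** *Consider any linear memory, any delay and any $\lambda>0$. For every instance $I$ and all advice $\tilde x$, the output $x$ of DAP with certificate (2) satisfies:*

*(a) $J(x)\le(1+\lambda)J(x^\pi)$.*

*(b) $\|x-\tilde x\|_m^2\le B(\tilde x)$, and hence $J(x)\le\big(\sqrt{J(\tilde x)}+\sqrt{\kappa B(\tilde x)}\big)^2$.*

*(c) If $\tilde x\in\mathcal S_\rho(I)$, then $x=\tilde x$. In general, for every $\rho'\in[1,\rho)$,*
$$\|x-\tilde x\|_\beta^2\ \le\ \kappa\,\frac{\rho}{\rho-\rho'}\,\inf_{z\in\mathcal S_{\rho'}(I)}\|z-\tilde x\|_\beta^2 .$$

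All proofs are in the appendix. The central step shows that the optimal value of (3) rises by at most the new loan $B_t-B_{t-1}$. Non-expansiveness of projections does not give this, because the agent and the advice have different histories and so face different feasible sets. Instead, we extrapolate from the advice's history through the agent's history, apply (C1) at the extrapolated point, and interpolate back. Part (c) then follows because every robust trajectory near the advice bounds its debt.

DAP does not take $\rho'$ as an input, so (c) holds at all levels simultaneously. The constant also does not grow with the delay, although competitive ratios in this model can grow exponentially with it [4]. Its dependence on the slack is optimal.

**Theorem 4.2 (Lower bound).** *Let $1<\rho'<\rho$ and $0<c<K/4$. There is a model with linear memory and $\kappa=1$ in which no $\rho$-robust algorithm guarantees*
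$$\|x-\tilde x\|_\beta^2\le c\inf_{z\in\mathcal S_{\rho'}(I)}\|z-\tilde x\|_\beta^2 .$$
*This holds even if the inequality is required only when $\tilde x$ is the offline optimum.*

**Robustness against the offline optimum.** For quadratic costs we can dispense with the expert. Let $J(x,y)=\|Mx-Wy\|^2$, where $M$ and $W$ are known and $M$ is injective. The input is $y=(y^1,\dots,y^{T+1})$, and the block $y^t$, possibly empty, is revealed at the start of step $t$. Let $\Gamma(y)$ be a positive semidefinite quadratic form. In this setting, $\rho$-robust means that $J(x,y)\le\rho\Gamma(y)$ for all $y$.

**Theorem 4.3 (Quadratic benchmarks).** *Suppose that some online algorithm is robust at a level below $\rho$. Then there is a certificate with which DAP is $\rho$-robust and satisfies*
$$\|M(x-\tilde x)\|^2\le\frac{\rho}{\rho-\rho'}\,\|M(z-\tilde x)\|^2$$
*for all $y$, all $\tilde x$, all $\rho'<\rho$, and the output $z$ on $y$ of every $\rho'$-robust algorithm.*

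Taking $\Gamma(y)=\min_xJ(x,y)$ gives the usual competitive ratio, and taking $\Gamma(y)=\|y\|^2$ gives an $H_\infty$ constraint. The theorem covers SOCO with known Hessians and delays. It also covers time-varying linear-quadratic control with positive definite control costs, where $x$ is the control sequence and $y$ collects the initial state and disturbances.

**Nonlinear memory.** Now let $\delta$ be merely Lipschitz. Put $\alpha=1+\sum_iL_i$, $\Lambda^2=(\beta+\alpha^2)/2$ and $\bar\kappa=(\beta+\alpha^2)/m$. We use Euclidean norms on trajectories and the certificate
$$V_t(x_{1:t})=\|x_{1:t}-x^\pi_{1:t}\|^2-\gamma J_t(x^\pi),\qquad Q_t=\|\cdot\|^2,\qquad\gamma=(\sqrt\rho-1)^2/\Lambda^2. \tag{4}$$
Let $\xi_s=\|\tilde x_s-x_s^\pi\|^2-\gamma\big(J_s(x^\pi)-J_{s-1}(x^\pi)\big)$.

**Theorem 4.4 (Nonlinear memory).**

*(a) For every $\lambda>0$, DAP with certificate (4) is $\rho$-robust. It satisfies $J(x)\le(\sqrt{J(\tilde x)}+\Lambda\sqrt B)^2$, where $B=\max_{0\le t\le T}\sum_{s\le t}\xi_s$.*

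*(b) If $\rho'\ge1$ and $\rho\ge15\bar\kappa\rho'$, then $\|x-\tilde x\|^2\le2\|z-\tilde x\|^2$ for every $z\in\mathcal S_{\rho'}(I)$.*

*(c) For every integer $k\ge1$, there are a constant $\rho'$ and models with $n=p=1$, $q=0$ and arbitrarily large $\bar\kappa$ for which the following holds. If $\rho\le\bar\kappa^{k/(k+1)}/64$, then no deterministic $\rho$-robust algorithm satisfies the conclusion of (b), even with $2$ replaced by any factor independent of $T$.*

The cost bound in [1, Theorem 4.1] is (a) with $B$ replaced by $\sum_s[\xi_s]^+$. That sum is never smaller than $B$, and it can grow linearly while $B$ stays bounded. Parts (b) and (c) separate the two kinds of memory. Any slack suffices for linear memory, whereas nonlinear memory needs $\rho/\rho'=\bar\kappa^{1-o(1)}$.

### 4.3 ML Model Training in DAP

We return to linear memory and write $\mathrm{DAP}(h)$ for DAP advised by a policy $h$. Oblivious training minimizes $\mathcal E(h)$ and ignores the constraint. For aware training we use the loss
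$$\Psi_\varepsilon(\tilde x)=(1+\varepsilon)J(\tilde x)+(1+1/\varepsilon)\,\kappa B(\tilde x),\qquad\varepsilon>0 .$$

**Theorem 4.5 (Average cost).** *The following hold for every distribution and every policy $h$.*

*(a) For every $\rho'\in[1,\rho)$,*
$$\mathcal E(\mathrm{DAP}(h))\le\kappa^2K\Big(\sqrt{\Pi(\rho')}+2\sqrt{\mathcal E(h)}\Big)^2 .$$
*In particular, $\Pi(\rho)\le\mathcal E(\mathrm{DAP}(h^\circ))\le\kappa^2K\,\Pi(\rho')$. In the setting of Theorem 4.3, with $\mathbb E\|y\|^2<\infty$, the same holds with $\kappa=1$.*

*(b) The loss $\Psi_\varepsilon$ is convex in $\tilde x$, and $\mathbb EJ(\mathrm{DAP}(h))\le\mathbb E\Psi_\varepsilon(h)$. If $h$ is $\rho$-robust, then $\mathbb E\Psi_\varepsilon(h)=(1+\varepsilon)\mathbb EJ(h)$.*

Part (a) is a separation principle: any learning guarantee for the unconstrained problem transfers to the constrained one. For example, let $\kappa=1$ and $\rho=2\rho'$. Then $\mathrm{DAP}(h^\circ)$ has at most twice the excess cost of the best $\rho'$-robust algorithm for the distribution.

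Theorem 4.2, applied to point masses, shows that no distribution-independent rule has a universal factor below $K/4$. Aware training therefore matters when there is no slack. In that case, by (b), minimizing $\mathbb E\Psi_\varepsilon$ over a model class comes within a factor $1+\varepsilon$ of every $\rho$-robust member of the class. This requires no differentiation through the projection.

## 5 Case Study: Greedy Projection

Let $n=1$, $\delta\equiv0$, $0<\lambda\le\frac12$ and $m=\beta=1/\lambda$. Let $T$ be a multiple of four, and let the expert always play $0$.

- In odd rounds, $f_t(u)=\frac\beta2(u-1)^2$ arrives one step late, and the advice is $1$.
- In even rounds, $f_t(u)=\frac\beta2u^2$ arrives at once, and the advice is $(1+\beta)^{-1/2}$.

Per pair of rounds, the expert pays $1/(2\lambda)$ and the advice pays $1$.

**Proposition 5.1.** *On this instance, with $\lambda$ fixed and $T\to\infty$:*

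*(a) RCL pays $\frac{1+\lambda}{2\lambda}\cdot\frac T2$, while DAP pays at most $\frac T2+O(\sqrt T)$. The squared deviation of RCL from the advice is $\Omega(T)$. For every fixed $\rho'>1$, some $z\in\mathcal S_{\rho'}(I)$ has squared deviation $O(1)$.*

*(b) Changing one prediction by at most $2\cdot2^{-2^{T/4}}$ changes the action of RCL by $1$ in at least $T/4-O(1)$ rounds.*

*Both statements remain true if RCL uses the reservation cost $R_t$.*

Part (a) shows that the loss comes from the greedy rule, so better reservation costs cannot repair it. Part (b) shows that RCL is not non-expansive in the advice. The appendix of [1] uses non-expansiveness to argue that robustification cannot increase Rademacher complexity. That argument treats the safe set as fixed, whereas it depends on earlier predictions.

## 6 Conclusion

Adding one coordinate to the projection makes robustification instance-optimal for SOCO with linear memory and arbitrary delays. It also reduces learning under a hard competitive constraint to unconstrained learning, with a factor whose dependence on the slack is tight.

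**Limitations and future work.** We assume unconstrained actions and known curvature bounds. We do not know whether the factors of $\kappa$ in Theorems 4.1 and 4.5 are necessary, and a gap of four remains at $\kappa=1$. Theorem 4.4(c) rules out small slack for general Lipschitz memory, but not for particular nonlinear systems. It would also be interesting to find an analogue of the debt bound for convex body chasing.

## Appendix A: Proofs of Theorems in Section 4

### A.1 Proof of Theorem 4.1 (Instance Optimality)

We begin with two standard inequalities.

**Lemma A.1.** *(i) Let $g\ge0$ be differentiable and let $N$ be a positive semidefinite quadratic form. If $g(z+v)\le g(z)+\langle\nabla g(z),v\rangle+N(v)$ for all $z,v$, then $\sqrt{g(z+v)}\le\sqrt{g(z)}+\sqrt{N(v)}$.*

*(ii) For $0\le\rho'<\rho$ and $a,b\ge0$, we have $(\sqrt{\rho'}\,a+b)^2-\rho a^2\le\frac\rho{\rho-\rho'}b^2$.*

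*Proof.* (i) The polynomial $g(z)+\theta\langle\nabla g(z),v\rangle+\theta^2N(v)$ is nonnegative for all real $\theta$. Hence $\langle\nabla g(z),v\rangle\le2\sqrt{g(z)N(v)}$. Substitute this in the hypothesis. (ii) Maximize over $a$. ∎

The next lemma is the key step. The form $P$ in it may be indefinite.

**Lemma A.2 (Extension).** *Let $F(a,b)$ be a real function on a product of Euclidean spaces. Let $P$ be a quadratic form such that $P(0,\cdot)$ is positive definite and $F-P$ is convex. Suppose that for every $a$, some $b$ has $F(a,b)\le0$. Let $\ell\ge0$ and $F(\tilde a,\tilde b)\le\ell$. Then for every $a$ there is $b$ with*
$$F(a,b)\le0\qquad\text{and}\qquad P(a-\tilde a,b-\tilde b)\le\ell .$$

*Proof.* Fix $a$. The functions $g_1(b)=F(a,b)$ and $g_2(b)=P(a-\tilde a,b-\tilde b)-\ell$ are strongly convex. By the minimax theorem,
$$\min_b\max\{g_1(b),g_2(b)\}=\max_{\theta\in[0,1]}\phi(\theta),\qquad\phi(\theta)=\min_b\big[\theta g_1(b)+(1-\theta)g_2(b)\big].$$
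Since $\phi$ is finite and concave, $\phi(0)\le\liminf_{\theta\downarrow0}\phi(\theta)$. It therefore suffices to show that $\phi(\theta)\le0$ for $\theta\in(0,1]$.

Put $a'=\tilde a+(a-\tilde a)/\theta$ and choose $b'$ with $F(a',b')\le0$. Write $u'=(a',b')$, $\tilde u=(\tilde a,\tilde b)$ and $u=\theta u'+(1-\theta)\tilde u$. Then $u=(a,b)$ for some $b$, and $u-\tilde u=\theta(u'-\tilde u)$. Every quadratic form satisfies
$$P(u)=\theta P(u')+(1-\theta)P(\tilde u)-\theta(1-\theta)P(u'-\tilde u).$$
Adding the convexity inequality for $F-P$ gives
$$F(u)\le\theta F(u')+(1-\theta)F(\tilde u)-\theta(1-\theta)P(u'-\tilde u)\le(1-\theta)\ell-\frac{1-\theta}\theta P(u-\tilde u).$$
Multiplying by $\theta$ and rearranging yields $\theta g_1(b)+(1-\theta)g_2(b)\le-(1-\theta)^2\ell\le0$. ∎

For the analysis, we also run Algorithm 1 at step $T+1$, where only $r_{T+1}$ is chosen. We put $r_0=\tilde r_0=0$.

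**Lemma A.3 (Debt removal).** *For any certificate, (3) is always feasible, and for $0\le t\le T+1$,*
$$V_t(x_{1:t})+r_t^2\le0,\qquad Q_t(x_{1:t}-\tilde x_{1:t})+(r_t-\tilde r_t)^2\le B_t. \tag{5}$$

*Proof.* Both inequalities hold at $t=0$. Assume them at $t-1$. Take variables $a=(u_{1:t-1},r^-)$ and $b=(u_t,r)$, and define
$$\begin{aligned}
F(a,b)&=V_t(u_{1:t})+r^2-V_{t-1}(u_{1:t-1})-(r^-)^2,\\
P(a,b)&=Q_t(u_{1:t})+r^2-Q_{t-1}(u_{1:t-1})-(r^-)^2 .
\end{aligned}$$
Then $P(0,\cdot)$ is positive definite, and $F-P$ is convex by (C2). For any $a$, the action from (C1) together with $r=0$ gives $F\le0$. At $\tilde a=(\tilde x_{1:t-1},\tilde r_{t-1})$ and $\tilde b=(\tilde x_t,\tilde r_t)$, we have $F=B_t-B_{t-1}\ge0$.

Apply Lemma A.2 with $a=(x_{1:t-1},r_{t-1})$ and $\ell=B_t-B_{t-1}$. Add its two conclusions to the two inequalities (5) at $t-1$. The resulting point $b$ is feasible for (3) and has objective value at most $B_t$. Hence the minimizer of (3) satisfies (5). ∎

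**Lemma A.4.** *The functions (2) form a certificate.*

*Proof.* The form $R_t$ is positive semidefinite with $R_0=0$, and $Q_t(0,\dots,0,v_t)\ge\frac12\|v_t\|^2$. Moreover,
$$V_t(x_{1:t})-Q_t(x_{1:t})=\sum_{s\in\mathcal A_t}\Big(f_s(x_s)-\frac m2\|x_s\|^2\Big)+\text{an affine function}.$$
This gives (C2), because the sets $\mathcal A_t$ are nested.

For (C1), let $e$ extend $x_{1:t-1}-x^\pi_{1:t-1}$ and attain the minimum defining $R_{t-1}$. Play $x_t=x_t^\pi+e_t$. Lemma A.1 with $\rho'=1$ gives, for $s\le t$,
$$f_s(x_s)-\rho f_s(x_s^\pi)\le\frac\rho\lambda\cdot\frac\beta2\|e_s\|^2,\qquad d_s(x)-\rho d_s(x^\pi)\le\frac\rho\lambda\cdot\frac12\|(De)_s\|^2 .$$
So the terms newly revealed at time $t$ increase $J_{t-1}(x)-\rho J_{t-1}(x^\pi)$ by at most $\frac\rho\lambda(N_{t-1}(e)-N_t(e))$. Since $R_t(e_{1:t})\le\frac\rho\lambda N_t(e)$, we obtain $V_t\le V_{t-1}$. ∎

**Lemma A.5 (The reservation cost is exact).** *For every $I$, $t$ and $x_{1:t}$, there is an instance $I'$ that agrees with $I$ up to time $t$ and has the following property. If $J'$ is its cost and $x'^\pi$ its expert, then every extension $x'$ of $x_{1:t}$ satisfies*
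$$J'(x')-\rho J'(x'^\pi)\ge V_t(x_{1:t}). \tag{6}$$
*Consequently, $B(\tilde x)$ is the least $b\ge0$ for which some online algorithm guaranteeing $J(x)\le\rho J(x^\pi)+b$ outputs $\tilde x$ on $I$. In particular, $B(\tilde x)=0$ if and only if $\tilde x\in\mathcal S_\rho(I)$.*

*Proof.* Let $e$ extend $x_{1:t}-x^\pi_{1:t}$ and attain the minimum defining $R_t$. Keep all data revealed by time $t$, and complete the instance by
$$x'^\pi_s=\delta(x'^\pi_{s-p:s-1})+\frac{(De)_s}\lambda\quad(s>t),\qquad f'_s(u)=\frac\beta2\Big\|u-x'^\pi_s+\frac{e_s}\lambda\Big\|^2\quad(s\notin\mathcal A_t).$$
Every trajectory $u$ then has $J'(u)=J_t(u)+N_t(u-x'^\pi+e/\lambda)$.

Write $x'-x'^\pi=e+g$, where $g_{1:t}=0$. By the minimality of $e$, the vectors $e$ and $g$ are orthogonal for $N_t$. Therefore
$$N_t\Big(g+\frac\rho\lambda e\Big)-\rho N_t\Big(\frac e\lambda\Big)\ge\frac{\rho^2-\rho}{\lambda^2}N_t(e)=R_t(e_{1:t}),$$
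which proves (6).

Now apply (6) to $\tilde x_{1:t}$. An algorithm that outputs $\tilde x$ on $I$ outputs an extension of $\tilde x_{1:t}$ on $I'$. Hence $b\ge V_t(\tilde x_{1:t})$ for every $t$. Conversely, play $\tilde x$ while the input agrees with $I$, and use the action from (C1) afterwards. This keeps $V_t\le B(\tilde x)$ on every instance, including at step $T+1$. ∎

**Proof of Theorem 4.1.** At $t=T+1$, the inequalities (5) give (a) and $\|x-\tilde x\|_m^2\le B(\tilde x)$. The cost bound in (b) follows from (1) and Lemma A.1(i). If $\tilde x\in\mathcal S_\rho(I)$, then $B(\tilde x)=0$, so $x=\tilde x$.

Next, let a $\rho'$-robust algorithm output $z$ on $I$, and put $v=\tilde x-z$. Fix $t$ and take the instance $I'$ of Lemma A.5 for the prefix $\tilde x_{1:t}$. Let $z'$ be the output of the same algorithm on $I'$. Since $z'_{1:t}=z_{1:t}$, the trajectory $z'+v$ extends $\tilde x_{1:t}$. By (6), Lemma A.1 and the robustness of that algorithm,
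$$V_t(\tilde x_{1:t})\le J'(z'+v)-\rho J'(x'^\pi)\le\Big(\sqrt{\rho'J'(x'^\pi)}+\|v\|_\beta\Big)^2-\rho J'(x'^\pi)\le K\|v\|_\beta^2 .$$
Thus $B(\tilde x)\le K\|\tilde x-z\|_\beta^2$. Together with (b) and (1), this proves (c). ∎

### A.2 Proof of Theorem 4.2

Choose $a\in(0,\sqrt{\rho'})$ so close to $\sqrt{\rho'}$ that $g=\rho-a^2$ satisfies $\rho/(4g)>c$. Take $n=1$, $T=q=2$, $\delta\equiv0$ and $m=\beta=\mu$. Then $\|v\|_\beta^2=\frac{1+\mu}2\|v\|^2$, so we may compare Euclidean distances. Consider instances with $\mathcal A_1=\mathcal A_2=\emptyset$ and $x^\pi=(1,0)$.

The unseen hitting costs may vanish at the expert's actions. Hence a $\rho$-robust algorithm must keep $\|x\|^2\le\rho$.

On the other hand, let $\|z\|\le a$. The certificate (2) at level $\rho'$ satisfies, for $t=1,2$,
$$V_t(z_{1:t})\le\frac{a^2-\rho'}2+\frac{\mu\rho'(a+1)^2}{2(\rho'-1)}.$$
Fix $\mu$ small enough that the right side is negative. Since $V_3\le V_2$ by (C1), Lemma A.5 shows that $\mathcal S_{\rho'}(I)$ contains the disc of radius $a$.

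The claimed guarantee therefore forces the algorithm to follow the advice $(a,0)$ exactly. It then also plays $x_1=a$ on the advice $(a,2\sqrt g)$. This leaves $|x_2|\le\sqrt g$, so $\|x-\tilde x\|^2\ge g$. The squared distance from this advice to the disc is
$$\big(\sqrt{a^2+4g}-a\big)^2=\frac{16g^2}{(\sqrt{a^2+4g}+a)^2}\le\frac{16g^2}{4a^2+4g}=\frac{4g^2}\rho .$$
The ratio is at least $\rho/(4g)>c$, a contradiction.

Either advice is the offline optimum when $f_t(u)=\frac\mu2\big(u-(1+1/\mu)\tilde x_t\big)^2$. In that case $J(u)-J(\tilde x)=\|u-\tilde x\|_\beta^2$ for every trajectory $u$, so the bound also applies to excess costs. ∎

### A.3 Proof of Theorem 4.3

Put $V_{T+1}=J-\rho\Gamma$ and $V_{t-1}=\sup_{y^t}\min_{x_t}V_t$, with no minimum at $t=T+1$. Let $\sigma>0$ be the least eigenvalue of $M^\top M$. We prove three claims by downward induction:

1. $V_t$ is a finite quadratic form in $(x_{1:t},y^{1:t})$.
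2. $V_t-\sigma\|x_{1:t}\|^2$ is convex in $x_{1:t}$.
3. For every $\rho'$-robust algorithm $z(\cdot)$ with $\rho'<\rho$, every $y$ and every fixed $v$,
$$V_t\big(z_{1:t}(y)+v_{1:t},\,y^{1:t}\big)\le K\|Mv\|^2 .$$

At $t=T+1$, the first two claims are clear. The third follows from the triangle inequality and Lemma A.1(ii).

Assume the claims at $t$. The minimum over $x_t$ is attained, by claim 2. Choose $x_t=z_t(y)+v_t$, and note that $z_{1:t-1}(y)$ does not depend on $y^t$. This gives claim 3 at $t-1$.

By hypothesis at least one such algorithm exists, and $v$ is arbitrary. So $V_{t-1}$ is finite everywhere. A partial minimum or supremum of a quadratic form is a quadratic form whenever it is finite everywhere, which gives claim 1. Both operations preserve convexity in the remaining actions, which gives claim 2.

By claim 1, $V_0=0$. Let $Q_t=V_t(\cdot,0)$, which is positive definite by claim 2. Then $V_t-Q_t$ is affine in the actions, so (C2) holds. Condition (C1) holds by construction.

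Since $Q_{T+1}(v)=\|Mv\|^2$, Lemma A.3 gives robustness and $\|M(x-\tilde x)\|^2\le B(\tilde x)$. Claim 3 with $v=\tilde x-z(y)$ gives $B(\tilde x)\le K\|Mv\|^2$. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** Change a trajectory by $v$. Then $\sqrt{f_t}$ changes by at most $\sqrt{\beta/2}\,\|v_t\|$, and $\sqrt{d_t}$ changes by at most $(\|v_t\|+\sum_iL_i\|v_{t-i}\|)/\sqrt2$. The squares of these changes sum to at most $\Lambda^2\|v\|^2$. So $\sqrt J$ is $\Lambda$-Lipschitz, as in [1].

The functions (4) form a certificate: $V_t-Q_t$ is affine, and $x_t=x_t^\pi$ gives (C1). Lemma A.3 gives $\|x-x^\pi\|^2\le\gamma J(x^\pi)$ and $\|x-\tilde x\|^2\le B$. Both claims follow, because $1+\Lambda\sqrt\gamma=\sqrt\rho$.

**Part (b).** Fix $t$ and complete the instance at no further cost to the expert. That is, let the expert follow $\delta$ after time $t$, and let each unrevealed hitting cost be $\frac m2\|u-x_s^\pi\|^2$. On this completion the expert pays $J_t(x^\pi)$, so the algorithm producing $z$ pays at most $\rho'J_t(x^\pi)$.

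Every nonnegative $m$-strongly convex $f$ satisfies $\sqrt{m/2}\,\|u-u'\|\le\sqrt{f(u)}+\sqrt{f(u')}$. By Minkowski's inequality,
$$\|z_{1:t}-x^\pi_{1:t}\|^2\le\frac2m(1+\sqrt{\rho'})^2J_t(x^\pi)\le\frac{8\rho'}mJ_t(x^\pi)\le\frac\gamma2J_t(x^\pi).$$
The last step uses $(\sqrt\rho-1)^2\ge(\sqrt{15}-1)^2\bar\kappa\rho'\ge8\bar\kappa\rho'$. The triangle inequality and Lemma A.1(ii), with $(\gamma,\gamma/2)$ in place of $(\rho,\rho')$, now give $V_t(\tilde x_{1:t})\le2\|\tilde x-z\|^2$. Hence $\|x-\tilde x\|^2\le B\le2\|\tilde x-z\|^2$.

**Part (c).** Let $L\ge16$, $m=\beta=L^{-2k}$ and $x_0=0$. Let $\delta$ be the odd function with
$$\delta(u)=\sum_{j\ge1}\big[2^{j+1}-L|u-2^j|\big]^+\qquad(u\ge0).$$
The $j$-th term is supported in $[\frac78 2^j,\frac98 2^j]$, and these intervals are disjoint. So $\delta$ is $L$-Lipschitz and $|\delta(u)|\le2|u|$. Also $\bar\kappa\le2L^{2k+2}$, so the hypothesis on $\rho$ implies $\rho\le1/(32m)$.

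Let $I$ have $f_t(u)=\frac m2(u-2^t)^2$ and $x^\pi=(1,0,0,\dots)$. For $1\le t\le T$,
$$\tfrac12+\tfrac18m4^t\le J_t(x^\pi)\le1+\tfrac23m4^t. \tag{7}$$

*Both orbits $z_t^\pm=\pm2^t$ lie in $\mathcal S_{\rho'}(I)$, for a $\rho'$ depending only on $k$.* Follow $z^\pm$ until the first time $\tau$ at which the input differs from $I$, with $\tau=T+1$ if it never does. If $\tau=1$, copy the expert. Otherwise play
$$x_{\tau+i}=\pm2^{\tau+i}\big(1-(2/L)^{k-i}\big),\qquad i=0,\dots,k,$$
and copy the expert afterwards, stopping at the horizon. For $1\le i\le k$ we have $x_{\tau+i}=\delta(x_{\tau+i-1})$, and $x_{\tau+k}=0$.

Let $E$ be the expert's total cost on the actual input. By (7), $1+m4^\tau=O(E)$. We have $\delta(x^\pi_{\tau-1})=0$, and $|x_s^\pi-\delta(x^\pi_{s-1})|\le\sqrt{2E}$ for all $s$. Since $|\delta(u)|\le2|u|$, it follows that $|x_s^\pi|^2=O_k(E)$ for $\tau\le s\le\tau+k+1$. The algorithm's costs are bounded as follows.

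- Before time $\tau$, it pays at most $2+m4^\tau$.
- At time $\tau$, its switching cost is $\frac12m4^{\tau+k}$. The next $k$ switching costs are zero.
- For $\tau\le s\le\tau+k$, its hitting cost is at most $2f_s(x_s^\pi)+m|x_s-x_s^\pi|^2=O_k(E)$.
- Rejoining the expert has switching cost $\frac12|x^\pi_{\tau+k+1}|^2=O_k(E)$. All remaining costs equal the expert's.

The total is $O_k(E)$, uniformly in $L$ and $T$.

*A $\rho$-robust algorithm cannot join an orbit late.* The completion from part (b) shows that its output on $I$ satisfies $J_t(x)\le\rho J_t(x^\pi)$. Fix $t_0$ with $m4^{t_0}\ge3$. For $t\ge t_0$, (7) gives
$$|x_t-\delta(x_{t-1})|^2\le2\rho m4^t\le4^t/16 .$$
Advise $0$ up to time $t_0$. If $x_{t_0}\le0$, advise $z^+$ from then on. Otherwise advise $z^-$, which is symmetric because $\delta$ is odd.

In the first case, $x_{t-1}\le\frac34 2^{t-1}$ implies $\delta(x_{t-1})\le2^{t-1}$, and hence $x_t\le\frac34 2^t$. By induction, $|x_T-\tilde x_T|\ge2^T/4$. However, $\|\tilde x-z^+\|^2\le\frac43 4^{t_0}$. The ratio is unbounded in $T$. ∎

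### A.5 Proof of Theorem 4.5

**Part (a).** Write $\|v\|_*=(\mathbb E\|v\|_\beta^2)^{1/2}$. Policies form a linear space, so $\mathbb E\langle\nabla J(h^\circ),g-h^\circ\rangle=0$ for every policy $g$. Then (1) gives
$$\mathcal E(g)\le\|g-h^\circ\|_*^2\le\kappa\,\mathcal E(g). \tag{8}$$
Let $x=\mathrm{DAP}(h)$, and let $z$ be the output of any $\rho'$-robust algorithm. Fixing its side information shows that $z\in\mathcal S_{\rho'}(I)$ for every outcome. Theorem 4.1(c) therefore gives $\|x-h\|_*\le\sqrt{\kappa K}\,\|z-h\|_*$. Hence
$$\|x-h^\circ\|_*\le\sqrt{\kappa K}\,\|z-h^\circ\|_*+(1+\sqrt{\kappa K})\|h-h^\circ\|_*\le\kappa\sqrt K\Big(\sqrt{\mathcal E(z)}+2\sqrt{\mathcal E(h)}\Big).$$
Apply (8) to $x$ and take the infimum over $z$. In the setting of Theorem 4.3, use $\|v\|_*^2=\mathbb E\|Mv\|^2$, for which (8) holds with $\kappa=1$.

**Part (b).** Each $V_t$ in (2) is convex, so $B$ and $\Psi_\varepsilon$ are convex. The cost bound follows from Theorem 4.1(b) and $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. A $\rho$-robust policy has zero debt by Lemma A.5. ∎

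## Appendix B: Proof of Proposition 5.1

Let $w_j=\rho J_{2j}(x^\pi)-J_{2j}(x)$ be the budget of RCL after $j$ pairs of rounds, so $w_0=0$. Since $\delta\equiv0$, there is no reservation for future switching costs.

In round $2j-1$, the constraint of RCL on its action $u$ is $cu^2\le w_{j-1}$. Here $c=\frac12+\frac\beta2(1+1/\lambda_0)$, and $\lambda_0$ is the parameter of RCL. The reservation cost $R_t$ corresponds to $\lambda_0=\lambda$. So RCL plays $u_j=\min\{1,\sqrt{w_{j-1}/c}\}$.

In round $2j$ all costs are known. Since $\lambda\beta=1$, the available budget is
$$w_{j-1}+\tfrac12+\beta u_j-\tfrac{1+\beta}2u_j^2\ \ge\ w_{j-1}+\tfrac12+\tfrac12u_j,$$
where we used $\beta\ge2$ and $u_j\le1$. The prediction costs $\frac12$, so RCL follows it.

**Part (a).** By induction, $u_j=w_j=0$ for all $j$. Thus RCL pays exactly $\rho J(x^\pi)=\frac{1+\lambda}{2\lambda}\cdot\frac T2$, and it deviates from the advice by $1$ in every odd round.

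At any level $\rho'>1$, the advice has $V_{2j}=j(1-\rho'\beta/2)\le0$ and $V_{2j+1}\le\frac12+\frac{\beta\rho'}{2(\rho'-1)}$. Its debt is therefore $O(1)$. Theorem 4.1 at level $\rho'$ supplies $z$, and at level $\rho$ it bounds the cost of DAP.

**Part (b).** Let $\eta=2^{-2^{T/4}}$. Lower the prediction in round 2 so that it costs $\frac12-\eta$, which changes it by at most $2\eta$. Now $w_1=\eta$, and $w_j\ge w_{j-1}+u_j/2$ for $j\ge2$.

While $w_{j-1}<c$, this gives $4cw_j\ge\sqrt{4cw_{j-1}}$. Since $c\ge\frac12$, we have $4cw_j\ge\frac12$ by $j=T/4+1$. From then on, $w_j$ grows by at least a positive constant per pair, so it reaches $c$ after $O(1)$ further pairs. In the remaining $T/4-O(1)$ odd rounds, RCL plays $1$ instead of $0$. ∎
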